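# Accretive operators, hyperconvexity and Minty's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Minty's theorem, every maximal accretive operator on a Hilbert space is m-accretive. We determine all real Banach spaces in which this remains true: they are the Hilbert spaces and the hyperconvex spaces, the latter being the spaces $C(K)$ with $K$ compact and extremally disconnected. Equivalently, these are exactly the spaces in which every firmly nonexpansive mapping extends to a firmly nonexpansive mapping with full domain. No smoothness, strict convexity, reflexivity or separability is assumed. We also show that every accretive operator with relatively compact domain has an m-accretive extension if and only if the space is a Hilbert space or an $L_1$-predual. In every other real Banach space, extension already fails for an operator whose graph has at most four points. The sufficiency proofs rest on an extension theorem, valid in every real Banach space, for accretive operators whose domain lies in a hyperconvex set.

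**2020 Mathematics Subject Classification:** Primary 47H06; Secondary 46B20, 46C15, 47H09.

**Keywords:** Accretive operator, firmly nonexpansive mapping, hyperconvex space, intersection of balls, $L_1$-predual, m-accretive operator, Minty's theorem, resolvent.

## 1 Introduction

Our standing assumption is that
$$X \text{ is a real Banach space.} \tag{1}$$
We write $B(x,r)$ for the closed ball with center $x$ and radius $r\ge0$, and $\langle\cdot,\cdot\rangle$ for the pairing of $X$, or of $X^{**}$, with $X^*$. The following notions will be used.

**Definition 1.1** *An operator $A\colon X\to2^X$ is* accretive *if*
$$\|x-y\|\le\|x-y+\rho(u-v)\|\quad\text{for all }(x,u),(y,v)\in\operatorname{gra}A\text{ and }\rho\ge0. \tag{2}$$
*An accretive operator is* maximal accretive *if it has no proper accretive extension, and* m-accretive *if $\operatorname{ran}(\operatorname{Id}+\lambda A)=X$ for every $\lambda>0$. The space $X$ has the* Minty property *if every maximal accretive operator on $X$ is m-accretive.*

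**Definition 1.2** *Let $D\subset X$. A mapping $T\colon D\to X$ is* firmly nonexpansive *if*
$$\|Tu-Tv\|\le\|(1-\rho)(Tu-Tv)+\rho(u-v)\|\quad\text{for all }u,v\in D\text{ and }\rho\ge0. \tag{3}$$

Comparing (2) with (3), one sees that the firmly nonexpansive mappings are the resolvents $(\operatorname{Id}+A)^{-1}$ of accretive operators. By Zorn's Lemma, the Minty property says that every accretive operator has an m-accretive extension. This matters because it is a range condition, rather than maximality, that makes an accretive operator generate a semigroup [7]. In Hilbert space, accretive means monotone, and the basic result is the following [20].

**Fact 1.3 (Minty)** *Every real Hilbert space has the Minty property.*

Which other spaces have it? Calvert [5] showed that the property can fail. Crandall and Liggett [8] examined the spaces $\ell_p^n$ and found that $\ell_\infty^n$ has it. Cernès [6] and Reich [23] proved converses of Fact 1.3 under additional geometric assumptions on the norm, and Berens and Hetzelt [4] analyzed $\ell_\infty^n$ in detail. Bartz, Bauschke, Borwein, Reich and Wang [3, Example 6.4 and Remark 6.5] used the Minty property of $\ell_\infty^3$ to show that resolvents with full domain need not form a convex set. Their remark is the starting point of this paper. To the best of our knowledge, the spaces with the Minty property have not been determined before.

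The answer involves intersections of balls.

**Definition 1.4** *A family of balls $(B(x_i,r_i))_{i\in I}$ in a metric space is* compatible *if the distance from $x_i$ to $x_j$ is at most $r_i+r_j$ for all $i,j$. A nonempty metric space is* hyperconvex [1] *if every compatible family in it has a common point. The space $X$ is an* $L_1$-predual *if $X^*$ is linearly isometric to some $L_1(\mu)$.*

Subsets of $X$ carry the induced metric.

**Fact 1.5**

(i) (Nachbin [21], Kelley [15]) *$X$ is hyperconvex if and only if it is linearly isometric to $C(K)$ for an extremally disconnected compact Hausdorff space $K$.*

(ii) (Lindenstrauss [19, Theorem 6.1]) *$X$ is an $L_1$-predual if and only if every finite compatible family in $X$ has a common point.*

Our main result (Theorem 5.7) is that
$$X\text{ has the Minty property}\quad\Leftrightarrow\quad X\text{ is a Hilbert space or }X\text{ is hyperconvex.} \tag{4}$$
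The five sections below proceed as follows.

① In Section 2, we prove that an accretive operator whose domain lies in a hyperconvex set has an m-accretive extension with domain in the same set (Theorem 2.2). Together with Fact 1.3, this gives "$\Leftarrow$" in (4).

② In Section 3, we show that extendability of four-point operators makes the intersection behavior of three balls in $X^{**}$ invariant under congruences of the triangle of centers (Theorem 3.8). In dimension two, the congruence must preserve orientation.

③ Section 4 contains the first classification. All accretive operators with relatively compact domain have m-accretive extensions if and only if $X$ is a Hilbert space or an $L_1$-predual (Theorem 4.4). It suffices to test graphs with at most four points, and four cannot be replaced by three.

④ In Section 5, a transfinite construction takes us from finite families of balls to arbitrary ones and completes the proof of (4).

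⑤ Section 6 treats the classical spaces. It also shows that, among spaces with the Minty property, the nonconvexity observed in [3] occurs in all but the Hilbert spaces (Corollary 6.3).

The corresponding extension problem for nonexpansive mappings was studied by Grünbaum [12] and Schönbeck [24, 25]. In Hilbert space, $T\mapsto2T-\operatorname{Id}$ converts one problem into the other. In general this correspondence breaks down in both directions (Remark 6.4), so results on nonexpansive mappings do not apply here.

## 2 Extensions inside hyperconvex sets

We need Baillon's intersection theorem [2].

**Fact 2.1 (Baillon)** *A decreasing sequence of bounded hyperconvex subsets of a metric space has nonempty intersection.*

The next theorem is an accretive analogue of the Debrunner–Flor theorem [9]. The argument that the sets $C_t$ below are hyperconvex is modeled on known arguments for fixed point sets of set-valued mappings [16, 26].

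**Theorem 2.2** *Let $C\subset X$ be hyperconvex and let $A\colon X\to2^X$ be accretive with $\operatorname{dom}A\subset C$. Then $A$ has an m-accretive extension whose domain is contained in $C$.*

*Proof.* By Zorn's Lemma, we may assume that $A$ is maximal among the accretive operators with domain in $C$. In particular, $\operatorname{gra}A\neq\varnothing$. For $\lambda>0$ and $w\in X$, the operator $x\mapsto\lambda Ax-w$ is maximal in the same sense. It therefore suffices to show that $0\in\operatorname{ran}(\operatorname{Id}+A)$.

Fix $t\in\left]0,1\right[$. For $(a,b)\in\operatorname{gra}A$, consider the $(1-t)$-Lipschitz function
$$\rho_{a,b}(x)=\|(1-t)x-(a+tb)\|=\|(x-a)+t(-x-b)\|,$$
and set
$$C_t=\big\{x\in C\mid \|x-a\|\le\rho_{a,b}(x)\text{ for all }(a,b)\in\operatorname{gra}A\big\}. \tag{5}$$
This set is bounded, since its points satisfy $t\|x\|\le\|a\|+\|a+tb\|$.

We claim that $C_t$ is nonempty and hyperconvex. Let $(B(x_j,r_j))_{j\in J}$ be a compatible family, possibly empty, with centers in $C_t$. Hyperconvex spaces are complete [1], so $F=C\cap\bigcap_jB(x_j,r_j)$ is nonempty and closed. For $x\in F$, let $\mathcal B(x)$ consist of all the balls $B(x_j,r_j)$ and $B(a,\rho_{a,b}(x))$. This family is compatible, because
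$$\|a-a'\|\le\|(a+tb)-(a'+tb')\|\le\rho_{a,b}(x)+\rho_{a',b'}(x)$$
and
$$\|a-x_j\|\le\rho_{a,b}(x_j)\le\rho_{a,b}(x)+r_j.$$

Take $z_0\in F$ and a common point $z_1\in C$ of $\mathcal B(z_0)$. Suppose that $z_n\in C$ is a common point of $\mathcal B(z_{n-1})$, and set $\varepsilon_n=(1-t)\|z_n-z_{n-1}\|$. Then $z_n\in F$ and $\|z_n-a\|\le\rho_{a,b}(z_n)+\varepsilon_n$ for all $(a,b)\in\operatorname{gra}A$. Hence $\mathcal B(z_n)$ remains compatible when $B(z_n,\varepsilon_n)$ is added. Let $z_{n+1}\in C$ be a common point of the enlarged family. The sequence $(z_n)$ is Cauchy, and its limit belongs to $F\cap C_t$. This proves the claim.

A convex function $g$ with $g(t)\ge g(0)$ satisfies $g(s)\ge g(0)$ for all $s\ge t$. Thus the sets $C_t$ decrease as $t\downarrow0$, and Fact 2.1 yields $x\in\bigcap_{n\ge2}C_{1/n}$. For the same reason, adding $(x,-x)$ to $\operatorname{gra}A$ preserves accretivity. By maximality, $-x\in Ax$. ■

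**Corollary 2.3** *Every hyperconvex Banach space has the Minty property.*

Define the *defect* of a nonempty family $(B(x_i,r_i))_{i\in I}$ in $X$ by
$$\inf_{c\in X}\ \sup_{i\in I}\big(\|c-x_i\|-r_i\big). \tag{6}$$
The following completeness argument is standard; compare [1].

**Lemma 2.4** *Let $\mathcal K$ be a class of compatible families in $X$ that contains every compatible family obtained from one of its members by adding one ball. If all members of $\mathcal K$ have nonpositive defect, then each of them has a common point.*

*Proof.* Take a member $(B(x_i,r_i))_{i\in I}$. Given $c_n$ with $\|c_n-x_i\|\le r_i+2^{-n}$ for all $i$, add the ball $B(c_n,2^{-n})$. We obtain $c_{n+1}$ with $\|c_{n+1}-x_i\|\le r_i+2^{-n-1}$ for all $i$ and $\|c_{n+1}-c_n\|\le2^{-n+1}$. The limit of $(c_n)$ is a common point. ■

We also use the injective hull; see [13] and [17, Section 3].

**Fact 2.5 (Isbell)** *Every nonempty compact metric space $K$ lies in a compact hyperconvex space $E$ such that each nonexpansive mapping on $E$ that is isometric on $K$ is isometric on $E$.*

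**Corollary 2.6** *Let $X$ be an $L_1$-predual. Then every accretive operator with relatively compact domain has an m-accretive extension with relatively compact domain.*

*Proof.* Consider a compatible family whose centers form a relatively compact set, and let $\varepsilon>0$. Split it into finitely many subfamilies whose sets of centers have diameter at most $\varepsilon$. From each subfamily select a ball whose radius is within $\varepsilon$ of the infimum of its radii. The selected balls have a common point by Fact 1.5(ii), so the defect of the whole family is at most $2\varepsilon$. By Lemma 2.4, every such family has a common point.

Now let $K\supset\operatorname{dom}A$ be nonempty and compact, take $E$ from Fact 2.5, and let $(e_n)$ be dense in $E$. By the first paragraph, the inclusion $K\to X$ extends nonexpansively to $e_1,e_2,\dots$ in turn, and then by continuity to $E$. The extension is isometric, so its range is compact and hyperconvex. Apply Theorem 2.2. ■

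## 3 Firmly nonexpansive mappings and congruent triangles

The necessity proofs use only the following consequence of extendability.

**Definition 3.1** *A real Banach space $Y$ has* property (P) *if*
$$\bigcap_{u\in D}B(Tu,\|u\|)\ne\varnothing \tag{7}$$
*for every $D\subset Y$ and every firmly nonexpansive $T\colon D\to Y$. It has* property (P$_4$) *if this holds whenever $D$ has at most four points.*

**Remark 3.2** Let $T$ be firmly nonexpansive. The operator with graph $\{(Tu,u-Tu)\mid u\in D\}$ is accretive. If it has an m-accretive extension $A$, then $(\operatorname{Id}+A)^{-1}$ is a firmly nonexpansive extension of $T$ with full domain. The value at $0$ of any such extension lies in the intersection (7).

**Lemma 3.3** *Let $(x_i)$ and $(u_i)$ be families in a Banach space, let $t\in\left]0,1\right[$, and set $x_i'=(1-t)x_i+tu_i$. If $\|x_i-x_j\|\le\|x_i'-x_j'\|$ for all $i,j$, then $u_i\mapsto x_i'$ is a well-defined firmly nonexpansive mapping.*

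*Proof.* The convex function $g(s)=\|(1-s)(x_i-x_j)+s(u_i-u_j)\|$ satisfies $g(0)\le g(t)$. Hence $g(t)\le g(t+\rho(1-t))$ for all $\rho\ge0$, which is (3). The case $\rho=1$ shows that the mapping is well defined. ■

**Proposition 3.4** *If $X$ has* (P$_4$), *then so does $X^{**}$.*

*Proof.* Let $u_i\mapsto x_i$ be firmly nonexpansive on at most four points of $X^{**}$, and let $E$ be the span of all $u_i$ and $x_i$. Fix $t\in\left]0,1\right[$ and set $x_i'=(1-t)x_i+t(1+t)u_i$. The two coefficients sum to $1+t^2$, so (3) gives
$$\|x_i'-x_j'\|\ge(1+t^2)\|x_i-x_j\|.$$

The principle of local reflexivity [14] provides a net of linear maps $L_\alpha\colon E\to X$ such that $\|L_\alpha z\|\to\|z\|$ and $L_\alpha z\to z$ weak\* for every $z\in E$. Eventually $\|L_\alpha(x_i-x_j)\|\le\|L_\alpha(x_i'-x_j')\|$ for all $i,j$. Lemma 3.3 and (P$_4$) then yield $c_\alpha\in X$ with $\|c_\alpha-L_\alpha x_i'\|\le(1+t)\|L_\alpha u_i\|$ for all $i$.

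A weak\* cluster point $c_t$ of $(c_\alpha)$ satisfies $\|c_t-x_i'\|\le(1+t)\|u_i\|$. A weak\* cluster point of $(c_t)$ as $t\downarrow0$ lies in every ball $B(x_i,\|u_i\|)$. ■

A *triangle* in a Banach space $Y$ is a point $\mathbf x=(x_1,x_2,x_3)$ of $Y^3$. Its side lengths are
$$d(\mathbf x)=\big(\|x_2-x_1\|,\|x_3-x_1\|,\|x_3-x_2\|\big).$$
Let $\Delta\subset\mathbb R^3$ be the open set of triples satisfying all three triangle inequalities strictly. We call $\mathbf x$ *strict* if $d(\mathbf x)\in\Delta$. Fix radii $r_1,r_2,r_3\ge0$ and consider the Lipschitz function
$$G(\mathbf x)=\inf_{c\in Y}\max_i\big(\|c-x_i\|-r_i\big). \tag{8}$$

A congruence between triangles need not be firmly nonexpansive. The next lemma shows that continuous rigid motions can be used instead.

**Lemma 3.5** *Let $Y$ have* (P$_4$). *Let $s\mapsto\mathbf x(s)$ be a Lipschitz curve in a finite-dimensional subspace of $Y^3$ along which $d$ is constant. Then $G$ is constant along this curve.*

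*Proof.* If $u_i\mapsto x_i$ is firmly nonexpansive, then so is $u_i-w\mapsto x_i$ for every $w\in Y$. Thus (P$_4$) gives $G(\mathbf x)\le G(\mathbf u)$.

For almost every $s$, both $\mathbf x(\cdot)$ and $G(\mathbf x(\cdot))$ are differentiable at $s$. Fix such an $s$, and write $\mathbf x=\mathbf x(s)$ and $\mathbf y=\dot{\mathbf x}(s)$. The convex function $h\mapsto\|x_i-x_j+h(y_i-y_j)\|$ equals $\|x_i-x_j\|+o(h)$, so it is minimal at $h=0$. Hence $x_i+hy_i\mapsto x_i$ is firmly nonexpansive for every $h\in\mathbb R$. It follows that
$$G(\mathbf x(s+h))=G(\mathbf x+h\mathbf y)+o(h)\ge G(\mathbf x)+o(h).$$
As $h$ may have either sign, the derivative of $G(\mathbf x(\cdot))$ vanishes at $s$. A Lipschitz function whose derivative vanishes almost everywhere is constant. ■

**Lemma 3.6** *Let $p,q\in Y$ be linearly independent and let $\ell\in\Delta$. The triangles $(0,\lambda p,\mu p+\nu q)$ with $\lambda,\nu\ge0$, $\mu\in\mathbb R$ and side lengths $\ell$ form a nonempty connected set, on which $\lambda,\nu>0$.*

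*Proof.* The point $u=\lambda p$ is determined by $\ell_1$. Let $v=\mu p+\nu q$ traverse the arc $\{\|v\|=\ell_2,\ \nu\ge0\}$ from the direction of $p$ to that of $-p$. Then $\|v-u\|$ passes continuously from $|\ell_1-\ell_2|<\ell_3$ to $\ell_1+\ell_2>\ell_3$. It remains to recall the classical fact that this function is nondecreasing.

If $v$ precedes $v'$ on the open arc, the ray from $0$ through $v$ meets $[u,v']$ at a point $z$. Since $\|v-z\|=\big|\ell_2-\|z\|\big|\le\|v'-z\|$, we get
$$\|v-u\|\le\|v'-z\|+\|z-u\|=\|v'-u\|.\qquad■$$

Because the norm may be nonsmooth, we construct the motions with the help of three standard results.

**Fact 3.7**

(i) (Coarea formula [11, 3.2.11]) *If $F\colon\mathbb R^4\to\mathbb R^3$ is Lipschitz and $K\subset\mathbb R^4$ is compact, then $K\cap F^{-1}(\ell)$ has finite one-dimensional Hausdorff measure for almost every $\ell$.*

(ii) ([10, Section 3.2]) *Any two points of a compact connected subset of $\mathbb R^n$ of finite one-dimensional Hausdorff measure are joined by a Lipschitz curve in that set.*

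(iii) (Pourciau [22]) *Let $F\colon\mathbb R^n\to\mathbb R^m$ be Lipschitz. If every element of Clarke's generalized Jacobian of $F$ at $x$ is surjective, then $F$ maps neighborhoods of $x$ to neighborhoods of $F(x)$.*

**Theorem 3.8** *Let $Y$ have* (P$_4$), *and let $\mathbf x,\mathbf x'$ be strict triangles with $d(\mathbf x)=d(\mathbf x')$. If $\dim Y=2$, assume that they have the same orientation. Then $G(\mathbf x)=G(\mathbf x')$.*

*Proof.* We may assume that $x_1=x_1'=0$. Set $P=\operatorname{span}\{x_2,x_3\}$ and $P'=\operatorname{span}\{x_2',x_3'\}$.

We first show that Fact 3.7(iii) applies to $d\colon P^3\to\mathbb R^3$ at $\mathbf x$. Each element of the generalized Jacobian has the form
$$\mathbf z\mapsto\big(\langle z_2-z_1,f_1\rangle,\langle z_3-z_1,f_2\rangle,\langle z_3-z_2,f_3\rangle\big),$$
where the $f_k\in P^*$ are unit functionals norming the respective sides of $\mathbf x$. A nontrivial linear relation among these three components gives $\lambda_1f_1=-\lambda_2f_2=\lambda_3f_3$, so the $f_k$ agree up to sign. Then $f_1$ embeds $\{x_1,x_2,x_3\}$ isometrically in $\mathbb R$, contrary to strictness. The same argument applies at $\mathbf x'$.

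Choose a finite-dimensional subspace $E\supset P+P'$, with $\dim E\ge3$ unless $\dim Y=2$. The linearly independent pairs in $E$ form an open set. This set is connected if $\dim E\ge3$; otherwise its components are the two orientation classes. Hence there is a piecewise smooth path $(p(s),q(s))$, $s\in[0,1]$, of independent pairs that contains the loop
$$\theta\mapsto(\cos\theta\,x_2+\sin\theta\,x_3,\ -\sin\theta\,x_2+\cos\theta\,x_3)$$
and the corresponding loop for $\mathbf x'$. Define
$$\Phi(s,\lambda,\mu,\nu)=\big(0,\lambda p(s),\mu p(s)+\nu q(s)\big)\quad\text{on }[0,1]\times\mathbb R_+\times\mathbb R\times\mathbb R_+. \tag{9}$$
Up to translation, the range of $\Phi$ contains all triangles in $P$ near $\mathbf x$ and all triangles in $P'$ near $\mathbf x'$.

The map $d\circ\Phi$ is proper and is Lipschitz on bounded sets. For $\ell\in\Delta$, its fiber $K_\ell$ is compact. By Lemma 3.6, $K_\ell$ projects onto $[0,1]$ with connected fibers, so $K_\ell$ is connected. Fact 3.7(i)&(ii) and Lemma 3.5 show that $G\circ\Phi$ is constant on $K_\ell$ for almost every $\ell\in\Delta$.

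By Fact 3.7(iii), there are triangles in $P$ and in $P'$, arbitrarily close to $\mathbf x$ and $\mathbf x'$ respectively, that share such a value $\ell$. The continuity of $G$ finishes the proof. ■

## 4 Finite operators and $L_1$-preduals

In Lemma 4.1 and Propositions 4.2 and 4.3, we assume that $X$ has (P$_4$), and we set $Z=X^{**}$. Then $Z$ has (P$_4$) by Proposition 3.4. By weak\* compactness, the infimum in (8) is attained for $Y=Z$. Consequently, for triangles in $Z$ as in Theorem 3.8 and for all radii,
$$\bigcap_{i=1}^3B(x_i,r_i)\ne\varnothing\quad\Leftrightarrow\quad\bigcap_{i=1}^3B(x_i',r_i)\ne\varnothing. \tag{10}$$
Balls are now taken in $Z$. If $e$ is an extreme point of the unit ball $B_Z$, then
$$B(-Re,R+s)\cap B(Re,R-s)=\{se\}\qquad(|s|<R). \tag{11}$$
We shall play (11) off against a line segment in the unit sphere, in the spirit of [12, 25].

**Lemma 4.1** *Let $P\subset Z$ be a two-dimensional subspace containing extreme points $e$ and $e'$ of $B_Z$. Then some orientation-preserving linear isometry of $P$ maps $e$ to $e'$.*

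*Proof.* Take $x\in P\smallsetminus\mathbb Re$ and $R>\|x\|$. The triangle $(-Re,Re,x)$ is strict, by (11) and because $\big|\|x+Re\|-\|x-Re\|\big|\le2\|x\|$. Lemma 3.6 gives $x_R\in P$ such that $(-Re',Re',x_R)$ has the same side lengths and orientation.

Apply (10) with radii $R+s$, $R-s$ and an arbitrary third radius. By (11), we get $\|x-se\|=\|x_R-se'\|$ for $|s|<R$. In particular, $\|x_R\|=\|x\|$. A cluster point $x'$ of $(x_R)$ as $R\to+\infty$ satisfies $\|x-se\|=\|x'-se'\|$ for every $s\in\mathbb R$. Thus $x'\notin\mathbb Re'$, and the linear map sending $(e,x)$ to $(e',x')$ is as required. ■

**Proposition 4.2** *If $X$ is not a Hilbert space, then any three compatible balls in $Z$ have a common point.*

*Proof.* Suppose first that every unit functional $f\in X^*$ takes the value $1$ at only one point of $B_Z$. Then every unit vector of $X$ is extreme in $B_Z$. By Lemma 4.1, the linear isometry group of each plane in $X$ is transitive on its unit circle. This group is compact and so preserves an inner product. Hence each plane in $X$ is Euclidean and the parallelogram law holds, contrary to the hypothesis.

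Therefore some weak\* compact face $\{z\in B_Z\mid\langle z,f\rangle=1\}$ has more than one point. By the Krein–Milman theorem, it contains distinct extreme points $e,e'$ of $B_Z$. The segment $[e,e']$ lies in the unit sphere. Using an inner product invariant under the linear isometries of $P=\operatorname{span}\{e,e'\}$, identify $P$ with $\mathbb C$ so that
$$e=1,\qquad e'=\omega=\exp(2\mathrm i\alpha),\qquad 0<\alpha<\pi/2.$$

By Lemma 4.1, multiplication by $\omega$ is an isometry. Thus every $\omega^k$ is an extreme point of the unit ball of $P$, and every chord $[\omega^k,\omega^{k+1}]$ lies in its boundary. No power of $\omega$ can therefore have argument in $\left]0,2\alpha\right[$. It follows that the unit ball of $P$ is the regular polygon with consecutive vertices $\omega^k$. By central symmetry, $\alpha\le\pi/4$. Moreover, $|z|\le\|z\|\le|z|/\cos\alpha$, and
$$\|z\|=\operatorname{Re}z+|\operatorname{Im}z|\tan\alpha\quad\text{for }z\text{ near }1. \tag{12}$$

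Set $v=(\omega+1)/2$ and $w=(\omega-1)/2$. Take a small $t>0$, and let $h=t\sin2\alpha$. The points $\overline\omega\,(v+(1+t)w)$ and $v-(1+t)w$ are equal to $1+t\sin^2\alpha\pm\mathrm it\sin\alpha\cos\alpha$. Hence (12) gives
$$\|v\pm(1+t)w\|=1+2t\sin^2\alpha=\|1\pm\mathrm ih\|.$$
So the strict triangles $(-v,v,(1+t)w)$ and $(-1,1,\mathrm ih)$ have the same side lengths, and they have the same orientation.

With radii $1,1,t\|w\|$, the balls around the first triangle contain $w$. By (10) and (11), the balls around the second contain $0$. Thus
$$t\sin2\alpha\le\|\mathrm ih\|\le t\|w\|\le t\tan\alpha,$$
which means that $\alpha\ge\pi/4$. Hence $\alpha=\pi/4$, and $P$ is isometric to the hyperconvex space $\ell_\infty^2$.

Now take three compatible balls in $Z$. If their centers form a strict triangle, Lemma 3.6 gives a triangle in $P$ with the same side lengths and with either orientation, and (10) yields a common point. Otherwise, a broken line through the three centers is isometric to an interval. The balls cut out pairwise intersecting subintervals of it, and these have a common point. ■

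The next proof uses the dual approach to intersections of balls developed by Lima [18], who also identified $\ell_1^3$ as the obstruction to passing from three balls to four.

**Proposition 4.3** *If $X$ is not a Hilbert space, then $X$ is an $L_1$-predual.*

*Proof.* Equip $H_n=\{\mathbf f\in(X^*)^n\mid\sum_if_i=0\}$ with the norm $\sum_i\|f_i\|$, and let $U_n$ be its unit ball. Let $V_n$ be the convex hull of the elements of $U_n$ with at most two nonzero coordinates. Both sets are convex and weak\* compact. If $U_n=V_n$, then every $\mathbf f\in H_n$ has a decomposition
$$f_i=\sum_jf_{ij},\qquad f_{ij}=-f_{ji},\qquad\|f_i\|=\sum_j\|f_{ij}\|. \tag{13}$$

The support function of $V_3$ at $\mathbf x\in X^3$ equals $r=\frac12\max_{i,j}\|x_i-x_j\|$. Proposition 4.2 gives $c\in Z$ with $\|x_i-c\|\le r$ for all $i$. For $\mathbf f\in U_3$, we then have $\sum_i\langle x_i,f_i\rangle=\sum_i\langle x_i-c,f_i\rangle\le r$. Thus $U_3=V_3$.

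Suppose that $n\ge4$ is minimal with $U_n\ne V_n$, and take an extreme point $\mathbf f$ of $U_n$ outside $V_n$. By minimality, all its coordinates are nonzero. Fix $k\ne l$, merge the coordinates $f_k$ and $f_l$ into their sum, and apply (13) to the resulting element of $H_{n-1}$.

Assume that $f_{ij}\ne0$ for two unmerged indices $i,j$. Let $\mathbf g\in H_n$ have the entries $f_{ij}$ and $f_{ji}$ in positions $i$ and $j$, and zeros elsewhere. Then $\|\mathbf f\|=\|\mathbf g\|+\|\mathbf f-\mathbf g\|$. By extremality, $\mathbf f$ is a multiple of $\mathbf g$, which is impossible. So all such $f_{ij}$ vanish, and
$$\|f_k+f_l\|=\sum_{i\ne k,l}\|f_i\|. \tag{14}$$
Choosing for $f_k,f_l$ two coordinates of least norm, we see that $n=4$ and that all four norms are equal. After rescaling, $\|f_i\|=1$ and $\|f_k+f_l\|=2$ for all $k\ne l$.

For $k\in\{1,2,3\}$, choose $a_k\in B_Z$ with $\langle a_k,f_1+f_{k+1}\rangle=2$. Since $\sum_if_i=0$, the vectors $x_i=(\langle a_k,f_i\rangle)_{k=1}^3$ are those in the first row of
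$$\begin{array}{llll}x_1=(1,1,1),&x_2=(1,-1,-1),&x_3=(-1,1,-1),&x_4=(-1,-1,1),\\ u_1=(2,0,0),&u_2=(0,-2,0),&u_3=(0,2,0),&u_4=(-2,0,0).\end{array} \tag{15}$$
The functionals $\pm f_i$ realize all eight sign patterns, so $\xi\mapsto\sum_k\xi_ka_k$ embeds $\ell_1^3$ isometrically in $Z$. Regard the eight vectors (15) as elements of $Z$.

For $i\ne j$, the vectors $x_i-x_j$ and $u_i-u_j$ have norm $4$, and in no coordinate do they have opposite signs. Hence one unit functional takes the value $4$ on both, and $u_i\mapsto x_i$ is firmly nonexpansive. Property (P$_4$) gives $c\in Z$ with $\|x_i-c\|\le2$ for all $i$. But then
$$12=\sum_i\langle x_i,f_i\rangle=\sum_i\langle x_i-c,f_i\rangle\le8,$$
a contradiction. Thus $U_n=V_n$ for all $n$.

Finally, let $(B(x_i,r_i))_{i=1}^n$ be any finite compatible family in $X$. By (13), every $\mathbf f\in H_n$ satisfies
$$\sum_i\langle x_i,f_i\rangle=\sum_{i<j}\langle x_i-x_j,f_{ij}\rangle\le\sum_ir_i\|f_i\|.$$
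For $\varepsilon>0$, give $X^n$ the norm $\max_i\|z_i\|/(r_i+\varepsilon)$. The annihilator of the diagonal is $H_n$. By the Hahn–Banach theorem, the distance from $(x_i)$ to the diagonal is at most $1$. So the family has nonpositive defect. Now apply Lemma 2.4 and Fact 1.5(ii). ■

**Theorem 4.4** *For a real Banach space $X$, the following are equivalent.*

(i) *Every accretive operator with relatively compact domain has an m-accretive extension.*

(ii) *Every accretive operator whose graph has at most four points has an m-accretive extension.*

(iii) *$X$ has* (P$_4$).

(iv) *$X$ is a Hilbert space or an $L_1$-predual.*

*Proof.* "(i)⇒(ii)": Clear. "(ii)⇒(iii)": Remark 3.2. "(iii)⇒(iv)": Proposition 4.3. "(iv)⇒(i)": Fact 1.3 and Corollary 2.6. ■

**Remark 4.5** The number four is optimal. In $\ell_1^3$, the segments joining three given points to their coordinatewise median form a compact metric tree, which is hyperconvex. By Theorem 2.2, every accretive operator on $\ell_1^3$ whose domain has at most three points has an m-accretive extension. The operator with graph $\{(x_i,u_i-x_i)\}_{i=1}^4$, built from (15), has none.

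## 5 Spaces with the Minty property

An $L_1$-predual can fail (P), as the following example shows.

**Example 5.1** Let $(e_n)$ be the unit vector basis of $c_0$. Set $x_n=2e_n$ and $u_n=e_n-\sum_{k<n}e_k$. For $n<m$, the $n$th coordinates of $x_n-x_m$ and $u_n-u_m$ both equal $2=\|x_n-x_m\|$. Thus $u_n\mapsto x_n$ is firmly nonexpansive. However, $\bigcap_nB(x_n,1)=\varnothing$.

The balls in this example are pairwise tangent, and it is to families of this kind that (P) applies. We shall approximate an arbitrary bounded compatible family by an average of such families. First we show that approximate tangency is enough.

**Lemma 5.2** *Let $X$ have* (P) *and let $0<\varepsilon\le\frac14$. Let $(B(x_i,r_i))_{i\in I}$ be compatible, and let $u_i\in X$, where $\|x_i\|\le M$ and $\|u_i\|\le r_i\le M$. Suppose that for all $i\ne j$ there is $f\in X^*$ with $\|f\|\le1$ and*
$$\min\big\{\langle x_i-x_j,f\rangle,\langle u_i-u_j,f\rangle\big\}\ge(1-\varepsilon)(r_i+r_j). \tag{16}$$
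*Then some $c\in X$ satisfies $\|c-x_i\|\le r_i+5M\sqrt\varepsilon$ for all $i$.*

*Proof.* Set $t=\sqrt\varepsilon$ and $x_i'=(1-t)x_i+t(1+2t)u_i$. For $i\ne j$, (16) gives
$$\|x_i'-x_j'\|\ge(1+2\varepsilon)(1-\varepsilon)(r_i+r_j)\ge\|x_i-x_j\|.$$
By Lemma 3.3 and (P), there is $c$ with $\|c-x_i'\|\le(1+2t)r_i$ for all $i$. Since $\|x_i'-x_i\|\le3tM$, the result follows. ■

Call a compatible family *bounded* if its radii, and hence its centers, are bounded. Up to the end of Proposition 5.6, we work toward a contradiction from the hypothesis that
$$X\text{ is an }L_1\text{-predual with (P), and some bounded compatible family has positive defect.} \tag{17}$$
Let $\kappa$ be the least cardinality of such a family, viewed as an initial ordinal. By Fact 1.5(ii), $\kappa$ is infinite. Lemma 2.4 shows that
$$\text{every bounded compatible family of fewer than }\kappa\text{ balls has a common point.} \tag{18}$$
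The families to which we apply (18) are indexed by sets built from sets of size less than $\kappa$ by taking finite unions, finite products and sets of finite subsets. These operations keep the size below $\kappa$, whether or not $\kappa$ is regular.

**Lemma 5.3** *Assume* (17) *and let $0<\varepsilon\le\frac14$. Let $(x_\beta)_{\beta<\kappa}$ have diameter at most $2$. Suppose that there are functionals $f_\alpha$ of norm at most $1$ with $\langle x_\alpha-x_\beta,f_\alpha\rangle\ge2-\varepsilon$ whenever $\alpha<\beta$. Then some $c\in X$ satisfies $\|c-x_\beta\|\le1+10\sqrt\varepsilon$ for all $\beta$.*

*Proof.* We may assume that $x_0=0$. By (18), choose $c_\beta\in\bigcap_{\alpha\le\beta+1}B(x_\alpha,1)$, and set $u_\beta=x_\beta-c_\beta$. For $\alpha<\beta$,
$$\langle u_\alpha,f_\alpha\rangle=\langle x_\alpha-x_{\alpha+1},f_\alpha\rangle+\langle x_{\alpha+1}-c_\alpha,f_\alpha\rangle\ge1-\varepsilon$$
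and
$$\langle-u_\beta,f_\alpha\rangle=\langle x_\alpha-x_\beta,f_\alpha\rangle+\langle c_\beta-x_\alpha,f_\alpha\rangle\ge1-\varepsilon.$$
Apply Lemma 5.2 with all radii equal to $1$ and with $M=2$. ■

Next we find an almost isometric copy of $c_0(\kappa)$ in $X$.

**Proposition 5.4** *Assume* (17) *and let $0<\eta<\frac14$. There are vectors $(e_\beta)_{\beta<\kappa}$ with $\|e_\beta\|\ge1-3\eta$ such that $\|\sum_{\beta\in F}\pm e_\beta\|\le1$ for every finite $F\subset\kappa$ and all signs.*

*Proof.* Take a bounded compatible family $(B(y_\beta,r_\beta))_{\beta<\kappa}$ with positive defect. After scaling and translating, we may assume that the defect is $1-\eta/4$ and that $\|y_\beta\|\le r_\beta+1$ for all $\beta$. Let $\Omega$ be a ball containing $B(0,1)$ and all $y_\beta$.

By Zorn's Lemma, our family and $B(0,1)$ belong to a maximal compatible collection of balls centered in $\Omega$. By maximality, each $y\in\Omega$ is the center of a smallest member, whose radius $r(y)$ is at most $\operatorname{diam}\Omega$. For $y,y'\in\Omega$, we have
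$$\|y-y'\|\le r(y)+r(y'),\qquad r(0)\le1,\qquad r(y_\beta)\le r_\beta,\qquad r(y)\ge1-\eta/4. \tag{19}$$
The last inequality holds because $r(y)\ge\sup_\beta(\|y-y_\beta\|-r_\beta)$.

Let $z\in\Omega$ and $0<\varepsilon<\frac12$. The ball $B(z,r(z)-\varepsilon)$ is not in the collection, so some $z^\sharp\in\Omega$ satisfies $\|z-z^\sharp\|>r(z)-\varepsilon+r(z^\sharp)$. If $f_z$ is a unit functional norming $z-z^\sharp$, then
$$\langle z-z',f_z\rangle\ge r(z)-\varepsilon\quad\text{for all }z'\in B(z^\sharp,r(z^\sharp)). \tag{20}$$

Call $S\subset\Omega$ *small* if $0\in S$ and $S$ has fewer than $\kappa$ points. For small $S$, the set $D(S)=\bigcap_{y\in S}B(y,r(y))$ is nonempty by (18), and it lies in $B(0,1)$. We claim that
$$\text{there is a small set }S\text{ such that }r>2-\eta\text{ on }D(S). \tag{21}$$

Suppose not, and fix a sufficiently small $\varepsilon>0$. Recursively choose
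$$z_\beta\in D\big(\{0\}\cup\{y_\alpha,z_\alpha,z_\alpha^\sharp\mid\alpha<\beta\}\big)\quad\text{with }r(z_\beta)\le2-\eta.$$
For $\alpha<\beta$, (20) gives
$$r(z_\alpha)-\varepsilon\le\langle z_\alpha-z_\beta,f_{z_\alpha}\rangle\le\|z_\alpha-z_\beta\|\le r(z_\alpha).$$
By the pigeonhole principle, there are $\rho\in[\frac12,2-\eta]$ and a set $I\subset\kappa$ of cardinality $\kappa$ such that $\rho-\varepsilon\le r(z_\alpha)\le\rho$ for all $\alpha\in I$. The set $I$ has order type $\kappa$ and is cofinal in $\kappa$.

Apply Lemma 5.3 to $(2z_\beta/\rho)_{\beta\in I}$, with $8\varepsilon$ in place of $\varepsilon$. After rescaling, we obtain $c$ with $\|c-z_\beta\|\le1-\eta/2+30\sqrt\varepsilon$ for all $\beta\in I$. Each ball $B(y_\alpha,r_\alpha)$ contains one of these points $z_\beta$. Hence the defect is at most $1-\eta/2+30\sqrt\varepsilon$. For small $\varepsilon$ this is less than $1-\eta/4$, a contradiction. This proves (21).

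Fix $S$ as in (21) and set
$$N=\bigcap_{y,y'\in S}B\Big(\frac{y'-y}2,\frac{r(y)+r(y')}2\Big). \tag{22}$$
Then $N=-N$, $0\in N\subset B(0,1)$, and $\frac12(D(S)-D(S))\subset N$. We choose the vectors $e_\beta$ recursively so that all their finite signed sums lie in $N$.

At stage $\beta$, let $\Sigma\subset N$ be the set of finite signed sums of the earlier vectors, including $0$. For $s\in\Sigma$ and $y\in S$, both $\|y-2s\|$ and $\|y\|$ are at most $r(y)+1$. Hence so is $\|y-s\|$. The balls $B(s,1)$ all contain $0$. By (18), there is
$$z\in D(S)\cap\bigcap_{s\in\Sigma}B(s,1).$$
Use (20) with $\varepsilon=\eta$, take $z'\in D(S\cup\{z^\sharp\})$, and set $w=(z-z')/2\in N$. By (21), $\langle w,f_z\rangle\ge1-\eta$. Since $\|z'\|\le1$, we also have $\langle z,f_z\rangle\ge1-2\eta$. Thus $\|z+w\|\ge2-3\eta$.

Consider the balls defining the sets $N-s$, for $s\in\Sigma$. They all contain $0$. Those defining $N-s$ also contain $w-s$, and $w-s\in B(z+w,1)$ because $\|z+s\|\le1$. Therefore (18) provides
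$$e_\beta\in B(z+w,1)\cap\bigcap_{s\in\Sigma}(N-s).$$
Then $\|e_\beta\|\ge1-3\eta$. By the symmetry of $N$ and $\Sigma$, we have $\pm e_\beta+\Sigma\subset N$. ■

**Corollary 5.5** *Assume* (17) *and let $\varepsilon>0$. There are unit functionals $(f_\gamma)_{\gamma<\kappa}$ with the following property. For every $\sigma\in\{-1,1\}^\kappa$, some $v\in B(0,1)$ satisfies $\sigma_\gamma\langle v,f_\gamma\rangle\ge1-\varepsilon$ for all $\gamma$.*

*Proof.* Let $\theta>0$ be small. Take $(e_\gamma)$ from Proposition 5.4 with $3\eta=\theta$, and let $f_\gamma$ be a unit functional norming $e_\gamma$. For $\beta\ne\gamma$, the inequalities $\|e_\gamma\pm e_\beta\|\le1$ give $|\langle e_\beta,f_\gamma\rangle|\le\theta$.

Apply Lemma 5.3 to the points $2\sigma_\gamma e_\gamma$ and the functionals $\sigma_\gamma f_\gamma$, with $4\theta$ in place of $\varepsilon$. It yields $c$ with $\|c-2\sigma_\gamma e_\gamma\|\le1+20\sqrt\theta$ for all $\gamma$. An average of $n$ of these points has norm at most $2/n$, so $\|c\|\le1+20\sqrt\theta$. Moreover,
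$$\sigma_\gamma\langle c,f_\gamma\rangle\ge1-2\theta-20\sqrt\theta.$$
If $\theta$ is small enough in terms of $\varepsilon$, then $v=c/(1+20\sqrt\theta)$ is as required. ■

We can now carry out the averaging argument.

**Proposition 5.6** *Hypothesis* (17) *is impossible.*

*Proof.* Let $(B(y_\beta,r_\beta))_{\beta<\kappa}$ be a bounded compatible family with defect $\delta>0$. Taking $c=y_\beta$ in (6) shows that $r_\beta\ge\delta$. Let $M$ bound all $\|y_\beta\|$ and all $r_\beta$, and set $R=2M$. Fix an integer $m\ge2$ and a small $\varepsilon>0$. Relabel the functionals of Corollary 5.5 as $f_{\alpha,k}$, where $\alpha<\kappa$ and $1\le k\le m$.

By that corollary, there are vectors $u_\beta$ with $\|u_\beta\|\le r_\beta$ such that, for all $k$,
$$\langle u_\beta,f_{\beta,k}\rangle\ge(1-\varepsilon)r_\beta\quad\text{and}\quad\langle u_\beta,f_{\alpha,k}\rangle\le-(1-\varepsilon)r_\beta\ \text{ for }\alpha\ne\beta. \tag{23}$$
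For $\tau\in\{-1,1\}^m$, choose $v_\tau\in B(0,1)$ with $\tau_k\langle v_\tau,f_{\alpha,k}\rangle\ge1-\varepsilon$ for all $\alpha,k$. Set $g_k=2^{-m}\sum_\tau\tau_kv_\tau$. Then
$$\|g_k\|\le1,\qquad\langle g_k,f_{\alpha,k}\rangle\ge1-\varepsilon,\qquad\Big\|\sum_k\pm g_k\Big\|\le2^{-m}\sum_\tau\Big|\sum_k\tau_k\Big|\le\sqrt m. \tag{24}$$

We construct points $x_{\beta,k}$ by recursion on $(\beta,k)$ in lexicographic order. At any stage, let $N_k$ consist of $\pm Rg_k$ and of the vectors $\pm(x_{\alpha,k}-y_\alpha)$ defined so far. We maintain the conditions
$$\|x_{\alpha,k}-x_{\beta,k}\|\le r_\alpha+r_\beta, \tag{25}$$
$$\|x_{\beta,k}-u_\beta\pm Rg_k\|\le R, \tag{26}$$
$$N_1+\cdots+N_m\subset B(0,R\sqrt m). \tag{27}$$
Initially, (27) holds by (24). Each required inequality involves finitely many points, so the conditions persist at limit stages.

Since the sets $N_l$ are symmetric, the conditions are preserved at stage $(\beta,k)$ provided that $x_{\beta,k}$ lies in all of the following balls:

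(a) $B(x_{\alpha,k},r_\alpha+r_\beta)$, for $\alpha<\beta$;

(b) $B(u_\beta\pm Rg_k,R)$;

(c) $B(y_\beta-s,R\sqrt m)$, for $s\in\sum_{l\ne k}N_l$.

We check that this family is compatible. Two balls of type (a) are compatible by (25). Both balls of type (b) contain $u_\beta$. All balls of type (c) contain $y_\beta$, since $\|s\pm Rg_k\|\le R\sqrt m$. For the mixed pairs, (26) and (27) give
$$\begin{aligned}\|x_{\alpha,k}-(u_\beta\pm Rg_k)\|&\le\|u_\alpha-u_\beta\|+R\le r_\alpha+r_\beta+R,\\ \|x_{\alpha,k}-(y_\beta-s)\|&\le\|y_\alpha-y_\beta\|+\|(x_{\alpha,k}-y_\alpha)+s\|\le r_\alpha+r_\beta+R\sqrt m,\\ \|(u_\beta\pm Rg_k)-(y_\beta-s)\|&\le\|u_\beta-y_\beta\|+\|s\pm Rg_k\|\le R+R\sqrt m.\end{aligned}$$
Thus (18) provides $x_{\beta,k}$, and the recursion is complete.

Fix $k$. By (26) and (24), we have $\|x_{\beta,k}\|\le3M$ and $|\langle x_{\beta,k}-u_\beta,f_{\alpha,k}\rangle|\le R\varepsilon$ for all $\alpha,\beta$. Set $\varepsilon'=(1+R/\delta)\varepsilon$. In view of (23) and $r_\alpha+r_\beta\ge2\delta$, the functional $f_{\alpha,k}$ is at least $(1-\varepsilon')(r_\alpha+r_\beta)$ on both $u_\alpha-u_\beta$ and $x_{\alpha,k}-x_{\beta,k}$ whenever $\alpha\ne\beta$. By (25) and Lemma 5.2, there is $c_k$ with
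$$\|c_k-x_{\beta,k}\|\le r_\beta+15M\sqrt{\varepsilon'}\quad\text{for all }\beta.$$

Let $c=\frac1m\sum_kc_k$. Using (27), we obtain, for every $\beta$,
$$\|c-y_\beta\|\le\frac1m\sum_k\|c_k-x_{\beta,k}\|+\frac1m\Big\|\sum_k(x_{\beta,k}-y_\beta)\Big\|\le r_\beta+15M\sqrt{\varepsilon'}+\frac R{\sqrt m}.$$
For $m$ large and $\varepsilon$ small, this contradicts the definition of $\delta$. ■

**Theorem 5.7 (main result)** *For a real Banach space $X$, the following are equivalent.*

(i) *Every maximal accretive operator on $X$ is m-accretive.*

(ii) *Every firmly nonexpansive mapping from a subset of $X$ into $X$ has a firmly nonexpansive extension to $X$.*

(iii) *$X$ has* (P).

(iv) *$X$ is a Hilbert space or $X$ is hyperconvex.*

*Proof.* "(i)⇒(ii)⇒(iii)": Zorn's Lemma and Remark 3.2. (The equivalence of (i) and (ii) is due to Reich [23, Lemma 7.1].) "(iv)⇒(i)": Fact 1.3 and Corollary 2.3.

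"(iii)⇒(iv)": Suppose that $X$ is not a Hilbert space. By Theorem 4.4, it is an $L_1$-predual. By Proposition 5.6 and Lemma 2.4, every bounded compatible family has a common point.

Let $(B(x_i,r_i))_{i\in I}$ be an arbitrary nonempty compatible family. For large integers $n$, the sets $D_n=\bigcap_{r_i\le n}B(x_i,r_i)$ are nonempty, bounded and decreasing. They are also hyperconvex. Indeed, given a compatible family with centers in $D_n$, truncate its radii at $\operatorname{diam}D_n$ and add the balls defining $D_n$. The resulting family is bounded and compatible, and its common points lie in $D_n$. Fact 2.1 now shows that $\bigcap_iB(x_i,r_i)=\bigcap_nD_n\ne\varnothing$. ■

## 6 Classical spaces and convexity of the set of resolvents

**Corollary 6.1** *A separable real Banach space has the Minty property if and only if it is a Hilbert space or is linearly isometric to some $\ell_\infty^n$.*

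*Proof.* If $K$ is infinite, compact and extremally disconnected, then $C(K)$ contains a copy of $\ell_\infty$ and is not separable. Apply Theorem 5.7 and Fact 1.5(i). ■

Thus the examples of Minty and of Crandall and Liggett are the only separable ones.

**Example 6.2** Let $\mu$ be a $\sigma$-finite measure and let $K$ be a compact Hausdorff space. Theorems 4.4 and 5.7 give the following.

(i) The space $L_\infty(\mu)$, and in particular $\ell_\infty$, has the Minty property.

(ii) In $C(K)$, every accretive operator with relatively compact domain has an m-accretive extension. All accretive operators have one if and only if $K$ is extremally disconnected.

(iii) If $1\le p<+\infty$, $p\ne2$ and $\dim L_p(\mu)\ge3$, then some accretive operator on $L_p(\mu)$ whose graph has at most four points has no m-accretive extension.

In Hilbert space, the firmly nonexpansive mappings with full domain form a convex set, while in $\ell_\infty^3$ they do not [3, Section 6]. The argument of [3, Remark 6.5] now gives a characterization.

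**Corollary 6.3** *Let $X$ have the Minty property. Then the firmly nonexpansive mappings from $X$ to $X$ form a convex set if and only if $X$ is a Hilbert space.*

*Proof.* In Hilbert space, these mappings are the averages of $\operatorname{Id}$ with nonexpansive mappings, so they form a convex set. If $X$ is not a Hilbert space, then Theorem 5.7 shows that $X=C(K)$ with $K$ disconnected. Hence $X$ contains $\ell_\infty^2$ isometrically.

In this plane, define $T_0$ and $T_1$ on $\{0,(2,1)\}$ by
$$T_00=T_10=0,\qquad T_0(2,1)=(2,2),\qquad T_1(2,1)=(-1,1). \tag{28}$$
Both satisfy (3), as one sees from the first coordinate for $T_0$ and from the second for $T_1$. By Theorem 5.7, both extend to firmly nonexpansive mappings on $X$. The midpoint of the extensions fixes $0$ and sends $(2,1)$ to $(\frac12,\frac32)$. For this mapping, (3) with $\rho=\frac12$ would read $\frac32\le\frac54$. ■

**Remark 6.4** In (28), $T_1$ is firmly nonexpansive, but $2T_1-\operatorname{Id}$ is not nonexpansive. On the other hand, $T=\frac12(T_0+T_1)$ is not firmly nonexpansive, although $2T-\operatorname{Id}$ is nonexpansive. So the Hilbert space correspondence between the two classes fails in both directions, even in a space with the Minty property.
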